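# A sharp threshold for the transport control in simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled simulated annealing pushes particles along the minimal-norm velocity field of a curve of Gibbs measures. This field is estimated by optimally transporting a sample of $n$ particles onto a reweighted copy of itself and dividing the displacement by the time step $h$. We determine the behaviour of the estimate when $n\to\infty$ and $h\to0$ together, in every dimension $d\ge2$. It is consistent if and only if $nh^d\to\infty$. When $nh^d\to0$, the estimated flux converges instead to the optimal flow of Monge's problem for the Fermat metric of the Gibbs density. In the critical window, its limit points minimize a convex functional that interpolates between the two problems. For an anisotropic Gaussian, none of the critical or subcritical limits is the intended one. The proof homogenizes a capacitated flow problem on a random point cloud.

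## 1 Introduction

Simulated annealing searches for the minimum of a function $U$ on $\mathbb R^d$ with particles that are meant to follow the Gibbs measures $\mu_t(dx)=\pi_t(x)\,dx\propto e^{-\beta(t)U(x)}dx$ as the inverse temperature $\beta(t)$ grows. Left to themselves, the particles lag behind. Molin, Ringh, Schauer and Sharma [17] remove the lag by adding a drift $v_t$, the solution of least $L^2(\mu_t)$-norm of

$$\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0. \tag{1.1}$$

Their algorithm estimates this drift from the particles $X^1,\dots,X^n$. For a time step $h$ it forms the probability measures

$$\mu^n=\frac1n\sum_i\delta_{X^i},\qquad \nu^n\propto\sum_i e^{-(\beta(t+h)-\beta(t))U(X^i)}\delta_{X^i},$$

computes an optimal plan $\gamma^n$ between them for the quadratic cost, and sets

$$V^i=\frac{T^n(X^i)-X^i}{h},\qquad T^n(x)=\mathbb E_{(X,Y)\sim\gamma^n}[Y\mid X=x]. \tag{1.2}$$

This is justified in [17, Propositions 5.1 and 2.5] by letting first $n\to\infty$ and then $h\to0$.

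In this work we ask which field (1.2) estimates when $h$ is refined together with $n$. The answer depends on how $h$ compares with the particle spacing $n^{-1/d}$. If $h$ is much larger, the mass of each particle travels many spacings and we recover $v_t$. If $h$ is much smaller, little mass moves, and it is relayed along chains of neighbouring particles. The cost of a chain is the sum of its squared steps, which grows only linearly with the distance covered. The quadratic transport problem thus becomes a linear one, in which dense regions are cheap to cross.

We prove that every limit of the estimated flux solves (1.1), but that the solution selected depends on the regime. Writing the limit as $u\mu_t$, the selection rules are as follows.

| Regime | Quantity minimized by $u$ |
|---|---|
| $hn^{1/d}\to\infty$ | $\int\lvert u\rvert^2\,d\mu_t$ |
| $hn^{1/d}\to\theta\in(0,\infty)$ | $\int\pi_t^{-2/d}L(\theta\pi_t^{1/d}u)\,d\mu_t$ |
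| $hn^{1/d}\to0$ | $\int\pi_t^{-1/d}\lvert u\rvert\,d\mu_t$ |

Here $L$ is a convex function depending only on $d$, asymptotically linear at zero and quadratic at infinity. In particular, the limits $n\to\infty$ and $h\to0$ do not commute.

### 1.1 Related work

Transporting a sample onto its own reweighting is the ensemble transform of Reich [19], who studied $n\to\infty$ for a fixed reweighting. The difference quotient (1.2) was proposed by Taghvaei, de Wiljes, Mehta and Reich [22] to approximate the gain of the feedback particle filter, and Aubert [3] adapts the scheme of [17] to swarm gradient dynamics. We know of no earlier analysis of the joint limit.

Coste and Goldman [5] estimate the Wasserstein distance from an importance sampling measure to its target. Comparing $\mu^n$ and $\nu^n$ separately with their targets is informative only when $h$ dominates such distances, which in the plane carry a logarithmic factor [1]. Our threshold has no logarithm, because the two measures share their sampling noise.

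For fixed $n$, the first-order behaviour of the cost as $h\to0$ is given by a linear program, see Sommerfeld and Munk [21]. Shortest paths with squared step costs are the Euclidean first-passage percolation of Howard and Newman [14, 15]. For non-uniform samples their lengths converge to the Fermat distance [13, 16]. These results concern single paths. In our problem the paths compete, since no particle can forward more than its own mass.

The closest homogenization result is that of Gladbach, Maas and Portinale [12] on minimum-cost flows; see also Aldous [2] for the lattice. The results of [12] require Lipschitz costs, bounded edge lengths and the absence of large gaps, and the Poisson point process is mentioned there as an open challenge. Our flow problem has a specific cost, but it has hard capacities, edges of every length, and a locally Poisson cloud whose density vanishes at infinity. Dirichlet energies on Poisson clouds are homogenized in [4].

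We borrow the subadditive method of [6], the blow-up method of [9], and the comparison of functions through couplings from [11]. The main additional ingredient is a gradient estimate for the Kantorovich potential that tolerates gaps in the cloud (Lemma 5.2).

### 1.2 Outline

Section 2 fixes notation and recalls the results we use. Section 3 states the main theorems and treats the Gaussian case. Section 4 constructs $L$, Section 5 identifies the limit of the flux, and Section 6 proves the consistency threshold. The probabilistic estimates on the sample are deferred to Appendix A.

## 2 Background

### 2.1 Notation

Cubes are half-open, $|Q|$ is the volume of $Q$, and $b_Q(x)=\operatorname{dist}(x,Q^c)$. Constants $c,C>0$ may change from line to line and never depend on $n$. An event holds *with high probability* if its probability tends to one.

For an $\mathbb R^d$-valued measure $J$, we write $|J|$ for its variation. Fix a sequence $(a_j)$ in $C_c^\infty(\mathbb R^d;\mathbb R^d)$ that is dense in $C_0(\mathbb R^d;\mathbb R^d)$, and put

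$$\mathsf d(J,J')=\sum_j2^{-j}\min\Big\{1,\Big|\int a_j\cdot d(J-J')\Big|\Big\}.$$

This metrizes vague convergence on sets of bounded total variation.

### 2.2 Optimal transport and flows

For measures $m,m'$ of equal mass on a finite set $\omega\subset\mathbb R^d$, and $\delta>0$, Kantorovich duality reads

$$\frac{\mathcal W_2^2(m,m')}{2\delta}=\max_{\phi:\omega\to\mathbb R}\Big\{\int\phi\,dm'-\int\Phi\,dm\Big\},\qquad \Phi(x)=\max_{y\in\omega}\Big\{\phi(y)-\frac{|x-y|^2}{2\delta}\Big\}. \tag{2.1}$$

The support of an optimal plan lies in the subdifferential of a convex function. See [23] for both facts.

**Proposition 2.1.**

(a) [18, Theorem 1] If a probability measure $\mu$ satisfies $\operatorname{Var}_\mu(\varphi)\le C_P\int|\nabla\varphi|^2d\mu$ for all $\varphi$, then $\mathcal W_2^2(f\mu,\mu)\le4C_P\int(f-1)^2d\mu$ for every probability measure $f\mu$.

(b) [10, Theorem 1] For $d\ge2$, the expected $\mathcal W_1$-distance between a law on the unit cube and the empirical measure of $N$ independent samples is at most $C_dN^{-1/d}\log(1+N)$.

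**Proposition 2.2** (Smirnov [20, Theorem C]). Let $J$ be a finite vector measure such that $m=-\nabla\cdot J$ is a finite measure. There are a divergence-free measure $J^c$ and a measure $\Pi$ on simple oriented curves of finite length such that

$$\int a\cdot d(J-J^c)=\int\Big(\int_\zeta a\cdot dx\Big)\Pi(d\zeta)\quad(a\in C_c),\qquad |J|=|J^c|+\int\mathcal H^1|_\zeta\,\Pi(d\zeta).$$

The initial and final points of the curves are distributed as $m^-$ and $m^+$, respectively.

### 2.3 Euclidean first-passage percolation

Let $\omega$ be a Poisson process of unit intensity on $\mathbb R^d$. Let $\mathsf T(x,y)$ be the infimum of $\frac12\sum_j|x_{j+1}-x_j|^2$ over paths in $\omega$ from the point nearest to $x$ to the point nearest to $y$.

**Proposition 2.3** (Howard and Newman [14], [15, Theorem 1.4]). For $d\ge2$ there is $\kappa=\kappa_d\in(0,\infty)$ such that $\mathsf T(0,x)/|x|\to\kappa$ as $|x|\to\infty$, almost surely and in mean.

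Applying this around each point of a dilated finite net, and using the triangle inequality, gives

$$R^{-1}\sup_{|x|,|y|\le R}\big|\mathsf T(x,y)-\kappa|x-y|\big|\to0\quad\text{in probability as }R\to\infty. \tag{2.2}$$

## 3 The limit of the velocity estimate

Throughout, $d\ge2$ and the following assumptions hold.

**Assumption 1.** $U\in C^2(\mathbb R^d)$ and $\min U=0$. For some $\alpha>0$ and all large $|x|$, we have $U(x)\ge\alpha|x|^2$ and $x\cdot\nabla U(x)\ge\alpha|x|^2$.

**Assumption 2.** $|\nabla U(x)|\le Ce^{C|x|}$ for all $x$.

These are the assumptions of [17, Section 3], with one more derivative and a mild growth bound.

Let $\beta\ge1$ be a $C^1$ cooling schedule, fix $t$ with $\beta'(t)>0$, and drop the index $t$. Equation (1.1) becomes

$$-\nabla\cdot(v\mu)=g\mu,\qquad g=-\beta'(t)\Big(U-\int U\,d\mu\Big).$$

By [17, Lemma 3.5 and Theorem 3.6], $\mu$ satisfies a Poincaré inequality and $v$ is the gradient of a function in $H^1(\mu)$. By interior elliptic regularity $v$ is continuous, and $v\not\equiv0$ since $g\not\equiv0$.

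Let $X^1,\dots,X^n$ be independent with law $\mu$, and let $h=h_n>0$ tend to zero. Our results hold for every choice of the optimal plan $\gamma^n$.

**Theorem 3.1** (Consistency threshold).

(a) If $nh^d\to\infty$, then $\frac1n\sum_i|V^i-v(X^i)|^2\to0$ in probability.

(b) If $\sup_nnh^d<\infty$, there is $c>0$ such that, with high probability, at least $cn$ particles satisfy $|V^i-v(X^i)|\ge c$.

Part (b) also holds along subsequences, so the convergence in (a) is equivalent to $nh^d\to\infty$.

To describe what is estimated in general, we consider the flux

$$J_n=\frac1n\sum_iV^i\delta_{X^i},\qquad\text{so that}\qquad\int a\cdot dJ_n=\frac1h\int a(x)\cdot(y-x)\,d\gamma^n.$$

In Section 4 we construct a radial convex function $L:\mathbb R^d\to[0,\infty)$, depending only on $d$, with

$$L(\xi)\ge\max\{\kappa|\xi|,\tfrac12|\xi|^2\},\qquad\lim_{\xi\to0}\frac{L(\xi)}{|\xi|}=\kappa,\qquad\lim_{|\xi|\to\infty}\frac{L(\xi)}{|\xi|^2}=\frac12. \tag{3.1}$$

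For $\rho>0$ and $0<\theta<\infty$ set

$$L_0(\rho,\xi)=\kappa\rho^{-1/d}|\xi|,\qquad L_\theta(\rho,\xi)=\frac{L(\theta\rho^{1/d}\xi)}{\theta^2\rho^{2/d}},\qquad L_\infty(\rho,\xi)=\tfrac12|\xi|^2.$$

Let $\mathcal A$ be the set of finite vector measures with $-\nabla\cdot J=g\mu$. For $\theta\in(0,\infty]$, put $I_\theta(J)=\int L_\theta(\pi,u)\,d\mu$ if $J=u\mu$, and $I_\theta(J)=\infty$ if $J\not\ll\mu$. Put $I_0(J)=\kappa\int\pi^{-1/d}\,d|J|$.

**Theorem 3.2** (Limit of the flux). Suppose that $hn^{1/d}\to\theta\in[0,\infty]$. Let $\delta=h$ if $\theta>0$, and $\delta=n^{-1/d}$ if $\theta=0$.

(a) The set $\mathcal M_\theta$ of minimizers of $I_\theta$ on $\mathcal A$ is non-empty and vaguely compact, and
$$\mathcal C_n:=\frac{\mathcal W_2^2(\mu^n,\nu^n)}{2h\delta}\to\min_{\mathcal A}I_\theta\in(0,\infty)\quad\text{in probability}.$$

(b) The masses $|J_n|(\mathbb R^d)$ are bounded in probability, and $\mathsf d(J_n,\mathcal M_\theta)\to0$ in probability.

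(c) We have $\mathcal M_\infty=\{v\mu\}$. The set $\mathcal M_0$ also has exactly one element. It carries $g^-\mu$ to $g^+\mu$ along minimizing geodesics of the Fermat metric $\kappa\pi^{-1/d}|dx|$.

(d) There is $\Phi\in W^{1,1}_{\rm loc}(\mathbb R^d)$ such that $\nabla\Phi\in\partial_\xi L_\theta(\pi,u)$ almost everywhere whenever $u\mu\in\mathcal M_\theta$.

### 3.1 The limit in the Gaussian case

The errors in Theorem 3.1(b) could conceivably cancel when averaged over many particles. The simplest example shows that they need not.

**Corollary 3.3.** Let $U(x)=\frac12x^T\Sigma^{-1}x$, where $\Sigma$ is positive definite and not a multiple of the identity. Then $\mathsf d(J_n,v\mu)\to0$ in probability if and only if $nh^d\to\infty$.

*Proof.* Here $v(x)=-\frac{\beta'(t)}{2\beta(t)}x$, see [17, Section 3.1]. By Theorem 3.2, applied along subsequences, it suffices to show that $v\mu\notin\mathcal M_\theta$ for $\theta<\infty$.

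Suppose otherwise. By part (d), $\nabla\Phi(x)$ is parallel to $x$. Spheres are connected, so $\Phi$ is radial, and hence so is $|\nabla\Phi|$. On the other hand, $\pi^{1/d}|v|$ is bounded, so (d) and (3.1) give $c\pi^{-1/d}\le|\nabla\Phi|\le C\pi^{-1/d}$ almost everywhere. Thus $\pi(x)/\pi(x')$ is bounded over all pairs with $|x|=|x'|$. This forces $\Sigma$ to be a multiple of the identity. ∎

### 3.2 On the scope of the results

**Remark 3.4.** Like [17, Proposition 5.1], the theorems concern one velocity update from an independent sample. They make no claim about the particle system over time. For $0<\theta<\infty$ we do not prove that the minimizer is unique. This would follow from strict convexity of $L$, which we leave open.

**Remark 3.5.** The proofs use the form of the weights only through property (T1) below. They apply unchanged to the weights $1+h(f-\int f\,d\mu^n)$ of the gain approximation in [22], with $g=f-\int f\,d\mu$, for any non-constant $f\in C_b^1(\mathbb R^d)$.

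## 4 The effective cost of transport on a Poisson cloud

We define $L$ through its convex conjugate. For a finite set $\omega$, a scale $\delta>0$ and $\phi:\omega\to\mathbb R$, put

$$e_\omega\phi(x)=\max_{y\in\omega}\Big\{\frac{\phi(y)-\phi(x)}\delta-\frac{|y-x|^2}{2\delta^2}\Big\}\ge0,\qquad G^\delta(\phi;\omega)=\sum_{x\in\omega}e_\omega\phi(x).$$

For a cube $Q$, a slope $p\in\mathbb R^d$ and $\lambda>0$, the cell problem is

$$F^\delta_{p,\lambda}(Q,\omega)=\min\big\{G^\delta(\phi;\omega\cap Q):\ |\phi(x)-p\cdot x|\le\lambda b_Q(x)\text{ on }\omega\cap Q\big\}.$$

We omit $\lambda$ when it equals $1$. The quantity $F$ is convex in $p$, and $0\le F\le\frac12|p|^2\#(\omega\cap Q)$. Since $e_\omega\phi$ increases with $\omega$, the quantity $F$ is superadditive over disjoint unions of clouds. In particular it is increasing in $\omega$.

We will repeatedly use the elementary bound

$$\frac{Mr}\delta-\frac{r^2}{2\delta^2}\le\frac{M^2}2\mathbf 1\{r<2M\delta\}\qquad(r\ge0). \tag{4.1}$$

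The next lemma imposes the constraint of the cell problem on an arbitrary function.

**Lemma 4.1.** Let $\ell$ be affine with slope $p$, and let $M=|p|+1$. For every $\phi$,

$$F_p^\delta(Q,\omega)\le G^\delta(\phi;\omega\cap Q)+M^2\,\#\{x\in\omega\cap Q:\ |\phi-\ell|(x)\ge b_Q(x)-M^2\delta\}.$$

*Proof.* The functions $\ell_\pm=\ell\pm b_Q$ are $M$-Lipschitz. The function $\tilde\phi=\max\{\ell_-,\min\{\phi,\ell_+\}\}$ is admissible up to an additive constant. Write $e=e_{\omega\cap Q}$.

If $\phi(x)\ge\ell_+(x)$, then $\tilde\phi\le\ell_+$ with equality at $x$, so $e\tilde\phi(x)\le M^2/2$ by (4.1). Otherwise $\tilde\phi\le\max\{\ell_-,\phi\}$ with equality at $x$, so

$$e\tilde\phi(x)\le\max\big\{e\phi(x),\ M^2/2-(\tilde\phi-\ell_-)(x)/\delta\big\}.$$

The second entry is at most $M^2/2$, and it is negative unless $x$ is one of the counted points. ∎

**Proposition 4.2.** Let $\omega$ be a Poisson process of unit intensity and $Q_R=[0,R)^d$. There is a radial convex function $H$ such that $R^{-d}F^1_{p,\lambda}(Q_R,\omega)\to H(p)$ in $L^1$, for all $p$ and $\lambda$. Moreover,

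$$\tfrac12(|p|^2-|p|-d)\le H(p)\le\tfrac12|p|^2,\qquad H\ge0,\qquad\{H=0\}=\{|p|\le\kappa\}. \tag{4.2}$$

*Proof. Existence.* Let $f_{p,\lambda}(R)=R^{-d}\,\mathbb EF^1_{p,\lambda}(Q_R,\omega)$. Fix $S,\lambda'>0$ and a grid of cubes of side $S$, rotated by some $O$. Call a grid cube a *tile* if its distance from $Q_R^c$ is at least $\lambda'S/\lambda$. On each tile let $\phi$ be a minimizer for $F^1_{p,\lambda'}$, and elsewhere let $\phi(x)=p\cdot x$. This function is admissible for $F^1_{p,\lambda}(Q_R,\omega)$.

If $x$ and $y$ do not share a tile, then $|\phi(y)-\phi(x)|\le M|x-y|$ with $M=|p|+2\lambda'$. By (4.1),

$$F^1_{p,\lambda}(Q_R,\omega)\le\sum_{\text{tiles }Q}F^1_{p,\lambda'}(Q,\omega)+M^2N,$$

where $N$ counts the points of $\omega\cap Q_R$ that lie outside the tiles or within $2M$ of a tile boundary.

By the law of large numbers, the right side divided by $R^d$ converges in $L^1$ to $f_{O^{-1}p,\lambda'}(S)+O(1/S)$. Hence $\limsup_Rf_{p,\lambda}(R)\le\liminf_Sf_{O^{-1}p,\lambda'}(S)$. So the limit $H(p)$ exists and depends only on $|p|$. The same bound gives $\mathbb E(R^{-d}F-H(p))^+\to0$, and convergence in $L^1$ follows. Convexity and $0\le H\le\frac12|p|^2$ are inherited from $F$.

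*Growth.* Let $p=|p|e_1$ with $k=\lfloor|p|\rfloor\ge1$, and let $R$ be an integer. Split $Q_R$ into $R^{d-1}$ tubes parallel to $e_1$, with unit cubes as cross-sections. Order the points $x_1,x_2,\dots$ of a tube by their first coordinate. For admissible $\phi$,

$$e_{\omega\cap Q_R}\phi(x_j)\ge\phi(x_{j+k})-\phi(x_j)-\tfrac12|x_{j+k}-x_j|^2.$$

On summing over $j$, the differences of $\phi$ telescope to the first and last $k$ points. By the constraint, their sum is bounded below by a random variable of mean $k|p|R-o(R)$. The first coordinate of a $k$-step increment is a Gamma variable with second moment $k^2+k$, so $\mathbb E\sum_j|x_{j+k}-x_j|^2\le R(k^2+k+d-1)$. Therefore

$$H(p)\ge k|p|-\tfrac12(k^2+k+d-1)\ge\tfrac12(|p|^2-|p|-d).$$

For $|p|<1$ the bound is trivial.

*The case $|p|\le\kappa$.* Put $\phi(x)=\min_{y\in\omega\cap Q_R}\{p\cdot y+\mathsf T(x,y)\}$. Then $\phi(y)-\phi(x)\le\frac12|x-y|^2$ on $\omega\cap Q_R$, so $G^1(\phi;\omega\cap Q_R)=0$. By (2.2), $\max_x|\phi(x)-p\cdot x|=o(R)$ in probability. Lemma 4.1 gives $H(p)=0$.

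*The case $|p|>\kappa$.* Take $p=|p|e_1$ and fix $m$ with $\mathbb E\mathsf T(0,me_1)<|p|m$. Define $\mathsf T^S$ like $\mathsf T$, using only the points in the tube $\mathbb R\times[-S/2,S/2)^{d-1}$. As $S\to\infty$, $\mathsf T^S(0,me_1)\to\mathsf T(0,me_1)$ almost surely. These variables have an integrable bound, obtained by jumping to the tube of width one and following it. We may thus fix $S$ with $\mathbb E\mathsf T^S(0,me_1)<|p|m$.

By the triangle and Markov inequalities, there is $\eta>0$ such that the following has probability at least $\eta$ for all large multiples $R$ of $m$. The tube contains a self-avoiding path with $\frac12\sum|x_{j+1}-x_j|^2\le(|p|-\eta)R$, whose ends are within $\sqrt R$ of $0$ and $Re_1$.

The steps of this path have length $O(\sqrt R)$. It therefore has a subpath in the slab $\{0\le x\cdot e_1<R\}$ whose ends are within $O(\sqrt R)$ of the two faces. If the tube is translated to run through $Q_R$, then for admissible $\phi$ the sum of $e_{\omega\cap Q_R}\phi$ along this subpath is at least $\eta R-O(\sqrt R)$. There is room for $\lfloor R/S\rfloor^{d-1}$ disjoint tubes, so $H(p)\ge\eta^2S^{1-d}>0$. ∎

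We define $L=H^*$. Then (3.1) follows from (4.2), using $\partial L(0)=\{H=0\}$ for the behaviour at zero. For $\tau\in(0,\infty]$, the conjugate of $L_\tau(\rho,\cdot)$ is

$$H_\tau(\rho,p)=\frac{H(\tau\rho^{1/d}p)}{\tau^2\rho^{2/d}}\quad(\tau<\infty),\qquad H_\infty(\rho,p)=\tfrac12|p|^2.$$

## 5 The limit in the general case

This section proves Theorem 3.2. We bound the cost from above through the dual problem and from below through the flux, and then show that the bounds meet.

### 5.1 Typical samples

Write $\mathcal X=\{X^1,\dots,X^n\}$, $\varepsilon=n^{-1/d}$ and $\nu^n=(1+hg_n)\mu^n$. Let $\tau=\lim\delta/\varepsilon$, so that $\tau=\theta$ if $\theta>0$ and $\tau=1$ if $\theta=0$. For large $n$ we have $h\le\delta$ and $\varepsilon\le C\delta$.

Fix $w(x)=\exp(C_0\sqrt{1+|x|^2})$, with $C_0$ so large that $U^2+|\nabla U|=o(w)$ at infinity. Let $B_n$ be the ball about the origin of radius $R_n=|\log\delta|^{2/3}$. On $B_n$ we have $w\le\delta^{-o(1)}$.

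We need a scale at which the cloud has no gaps near a point $x$. Let $k\in\mathbb N$ and suppose that $\pi(x)\ge\delta^{3/2}$. A power of two $r\in[kw(x),\delta^{-7/(4d)}]$ is *good at $x$* if each of the $2^d$ cubes

$$\{x+r\delta(\pm y_1,\dots,\pm y_d):\ y\in[1,2)^d\} \tag{5.1}$$

contains at least $\frac14n(r\delta)^d\pi(x)$ particles. Here $r\delta\le\delta^{1/8}$ and $|x|\le C|\log\delta|^{1/2}$, so these cubes lie in $B_n$ for large $n$. Let $r_k(x)$ be the least good $r$. If there is none, or if $\pi(x)<\delta^{3/2}$, put $r_k(x)=(|x|+R_n)/\delta$.

For a path $P=(x_j)$ in $\mathcal X$, write $\operatorname{len}P=\sum_j|x_{j+1}-x_j|$ and $\operatorname{cost}P=\sum_j|x_{j+1}-x_j|^2/(2\varepsilon)$.

**Lemma 5.1.** The following hold, with limits and boundedness understood in probability.

**(T1)** $\sup|g_n-g|/w\to0$, the integrals $\int w^2d\mu^n$ are bounded, and $\int_{B_n^c}w^2d\mu^n=o(\delta^2)$.

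**(T2)** $\mathcal W_2^2(\mu^n,\mu)=o(\delta^{5/4})$.

**(T3)** For each dyadic cube $Q$ and $p\in\mathbb Q^d$, with $\rho_-=\inf_Q\pi$ and $\rho_+=\sup_Q\pi$,
$$|Q|\rho_-H_\tau(\rho_-,p)-o(1)\le n^{-1}F^\delta_p(Q,\mathcal X)\le|Q|\rho_+H_\tau(\rho_+,p)+o(1).$$

**(T4)** For all $k,R\in\mathbb N$, the integrals $\int r_kw\,d\mu$ and $\int_{|x|\le R}r_k^2\,dx$ are bounded.

**(T5)** Uniformly over self-avoiding paths in $\mathcal X$, we have $\operatorname{len}P\le C\operatorname{cost}P+o(1)$. For each ball $B$ with rational centre and radius, uniformly over paths in $\mathcal X\cap B$ with endpoints $x,y$,
$$\operatorname{cost}P\ge\kappa\,(\sup\nolimits_B\pi)^{-1/d}|x-y|-o(1).$$

The proof is in Appendix A. Call a deterministic sequence of configurations, indexed by infinitely many $n$, *typical* if (T1)–(T5) hold in the ordinary sense.

The lemma says that countably many variables $Y_n^j$ tend to zero in probability and countably many $Z_n^j$ are tight. Suppose that some events have outer probability at least $\eta>0$ for infinitely many $n$. Choose $M_j$ with $\mathbb P(|Z^j_n|>M_j)\le\eta2^{-j-1}$ for all $n$. Choose $\eta_n\to0$ such that $\sum_j2^{-j}\min\{1,|Y^j_n|\}\le\eta_n$ with high probability. For large $n$, the given events contain a configuration obeying all these bounds, and these configurations form a typical sequence.

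It therefore suffices to show that every typical sequence, with any choice of optimal plans, has a subsequence along which the convergence and boundedness claims of Theorem 3.2 hold. For the rest of this section we fix a typical sequence and pass to subsequences freely.

### 5.2 The upper bound

We first discard distant particles. Let $\tilde g_n=(g_n-c_n)\mathbf 1_{B_n}$, with $c_n$ chosen so that $\int\tilde g_n\,d\mu^n=0$. By (T1), $c_n=o(\delta^2)$, and $\tilde\nu^n=(1+h\tilde g_n)\mu^n$ is a probability measure for large $n$. Moreover,

$$\mathcal W_2^2(\nu^n,\tilde\nu^n)\le2\int|x|^2\,d|\nu^n-\tilde\nu^n|=o(h\delta^2).$$

Put $\mathcal Y=\mathcal X\cap B_n$ and $D(\phi)=n^{-1}G^\delta(\phi;\mathcal Y)$. Leaving the particles outside $B_n$ in place and applying (2.1) on $\mathcal Y$ gives

$$\mathcal C_n^{1/2}\le\tilde{\mathcal C}_n^{1/2}+o(1),\qquad\tilde{\mathcal C}_n=\max_{\phi:\mathcal Y\to\mathbb R}\Big\{\int\phi\,\tilde g_n\,d\mu^n-\frac\delta hD(\phi)\Big\}\ge0. \tag{5.2}$$

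Given $\phi$, define $\Phi$ on all of $\mathbb R^d$ by (2.1), and write $e=e_{\mathcal Y}\phi$. On $\mathcal Y$ we have $\Phi=\phi+\delta e$. At almost every $x$, $\nabla\Phi(x)=(y-x)/\delta$, where $y$ attains the maximum. Hence $|\nabla\Phi(x)|\le(|x|+R_n)/\delta$, and for all $z\in\mathcal Y$,

$$\nabla\Phi(x)\cdot(z-x)-\frac{|z-x|^2}{2\delta}-\delta e(z)\ \le\ \phi(z)-\Phi(x)\ \le\ \frac{|z-x|^2}{2\delta}. \tag{5.3}$$

The left inequality comes from using $y$ as a competitor for $\Phi(z)$. The right one comes from using $z$ as a competitor for $\Phi(x)$.

We normalize $\phi$ so that $\int_{B^*}\Phi\,dx=0$, where $B^*$ is a fixed large ball chosen in the next proof.

**Lemma 5.2.** For each $k$, all large $n$ and all $\phi$, there is a function $A_k\ge0$ with

$$|\nabla\Phi|\le4d\,r_k+A_k\quad\text{a.e.},\qquad\int A_kw\,d\mu\le\frac CkD(\phi),$$

where $C$ does not depend on $k$. Consequently,

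$$\int(|\Phi|+|\nabla\Phi|)\,w\,d\mu\le C_k+\frac CkD(\phi). \tag{5.4}$$

*Proof.* Where there is no good scale, $|\nabla\Phi|\le r_k$ by definition, and we put $A_k=0$. Otherwise let $r=r_k(x)$, and take the cube (5.1) whose signs are those of $\nabla\Phi(x)$. Each particle $z$ in this cube satisfies $\nabla\Phi(x)\cdot(z-x)\ge r\delta|\nabla\Phi(x)|$ and $|z-x|^2\le4dr^2\delta^2$. So (5.3) gives

$$|\nabla\Phi(x)|\le4dr+e(z)/r.$$

Averaging over these particles, we may take

$$A_k(x)=\frac{4}{nr(r\delta)^d\pi(x)}\sum_{z\in\mathcal Y:\ |z-x|\le2\sqrt d\,r\delta}e(z).$$

In this sum, $w(x)$ and $w(z)$ differ by at most a factor of two. Integrating over $x$ for each possible value of $r$, and summing over the powers of two, we find

$$\int A_kw\,d\mu\le\frac Cn\sum_{z\in\mathcal Y}e(z)\sum_{r\ge kw(z)/2}\frac{w(z)}r\le\frac CkD(\phi).$$

With (T4), this bounds the gradient term in (5.4).

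For the other term, let $Y(x)=x/\sqrt{1+|x|^2}$. By Assumption 1, $-\nabla\cdot(Yw\pi)\ge w\pi$ outside some ball $B^*$. Multiplying by $|\Phi|$ and integrating by parts yields

$$\int|\Phi|w\,d\mu\le\int|\nabla\Phi|w\,d\mu+C\int_{B^*}|\Phi|\,dx.$$

The $L^1$ Poincaré inequality on $B^*$ finishes the proof. ∎

Next we compare the discrete and continuous source terms. Let $\Gamma$ be an optimal coupling of $\mu^n$ and $\mu$, in the variables $(z,x)$. Let $E=\{z\in B_n,\ |z-x|\le\delta^{1/16}\}$. By (T1), (T2) and Markov's inequality, $\Gamma(E^c)\le\delta^{9/8}$ for large $n$.

**Lemma 5.3.** Uniformly over normalized $\phi$,

$$\Big|\int\phi\,\tilde g_n\,d\mu^n-\int\Phi g\,d\mu\Big|+\int_E|\phi(z)-\Phi(x)|\,d\Gamma\le o(1)\,(1+D(\phi)).$$

*Proof.* On $E$ we have $w(z)\le\min\{2w(x),\delta^{-o(1)}\}$. By (5.3) and (T2),

$$\int_E|\phi(z)-\Phi(x)|\,w(z)\,d\Gamma\le\delta^{1-o(1)}D(\phi)+2\delta^{1/16}\int|\nabla\Phi|w\,d\mu+\delta^{1/4-o(1)}.$$

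Also $|\tilde g_n|\le Cw$, and $|\tilde g_n(z)-g(x)|\le o(1)w(x)$ on $E$. Together with (5.4) for $k=1$, this controls the integral of $|\phi(z)\tilde g_n(z)-\Phi(x)g(x)|$ over $E$.

On $E^c$ we use $|\Phi(x)|\le C(|x|+R_n)^2/\delta$ and $|\phi|\le|\Phi|+\delta e$. The integral over $E^c$ is then at most

$$\delta^{-1-o(1)}\Gamma(E^c)+\delta^{1-o(1)}D(\phi)+\frac C\delta\int_{B_n^c}w^2\,d\mu,$$

which is $o(1)(1+D(\phi))$ because $\mu$ has Gaussian tails. ∎

**Proposition 5.4.** The sequence $\mathcal C_n$ is bounded. Along a subsequence, there is $\Phi\in W^{1,1}_{\rm loc}\cap L^1(w\mu)$ with the following properties.

- If $\theta>0$, then $\limsup\mathcal C_n\le\int\Phi g\,d\mu-\int H_\theta(\pi,\nabla\Phi)\,d\mu$.
- If $\theta=0$, then $\limsup\mathcal C_n\le\int\Phi g\,d\mu$ and $|\nabla\Phi|\le\kappa\pi^{-1/d}$ almost everywhere.

*Proof.* Let $\phi_n$ be a normalized maximizer in (5.2), with extension $\Phi_n$. By the two lemmas,

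$$0\le\tilde{\mathcal C}_n\le C_k+\Big(\frac Ck+o(1)-\frac\delta h\Big)D(\phi_n).$$

Since $\delta\ge h$, taking $k$ large shows that $(\delta/h)D(\phi_n)$ and $\mathcal C_n$ are bounded.

On any fixed ball and for every $k$, Lemma 5.2 and (T4) bound $|\nabla\Phi_n|$ by a function bounded in $L^2$ plus a function of $L^1$-norm $O(1/k)$. So the gradients are locally equi-integrable. Along a subsequence, $\Phi_n\to\Phi$ in $L^1_{\rm loc}$ with $\Phi\in W^{1,1}_{\rm loc}$. By (5.4), $\Phi\in L^1(w\mu)$. Since $g=o(w)$ at infinity, (5.4) and Lemma 5.3 give

$$\int\phi_n\tilde g_n\,d\mu^n\to\int\Phi g\,d\mu.$$

Lemma 5.3 also shows that the image of $\mu^n|_{B_n}$ under $z\mapsto(z,\phi_n(z))$ converges weakly to the image of $\mu$ under $x\mapsto(x,\Phi(x))$.

We may assume that the measures $(e_{\mathcal Y}\phi_n)\,\mu^n|_{B_n}$ converge vaguely to some $\sigma$. Let $Q$ be a dyadic cube and $\ell$ an affine function with rational slope $p$. Lemma 4.1, (T3) and the portmanteau theorem give

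$$\sigma(\overline Q)\ge|Q|\rho_-H_\tau(\rho_-,p)-(1+|p|)^2\mu\{x\in\overline Q:\ |\Phi-\ell|\ge b_Q\}. \tag{5.5}$$

At almost every $x_0$, the measure $\sigma$ has a Lebesgue density and $\Phi$ is differentiable in the $L^1$ sense [7, Section 6.1]. At such a point, take $|p-\nabla\Phi(x_0)|\le\eta$ and $\ell(x)=\Phi(x_0)+p\cdot(x-x_0)$. Let $Q\ni x_0$ have side $s\to0$.

Outside a vanishing fraction of $Q$ we have $|\Phi-\ell|\le C\eta s$. So the set in (5.5) occupies a fraction at most $C\eta+o(1)$ of $Q$. Dividing by $|Q|$, and letting $s\to0$ and then $\eta\to0$, we obtain $d\sigma/dx\ge\pi H_\tau(\pi,\nabla\Phi)$. Hence

$$\liminf D(\phi_n)\ge\int H_\tau(\pi,\nabla\Phi)\,d\mu.$$

If $\theta>0$, then $\delta=h$ and the claim follows from (5.2). If $\theta=0$, then $\delta/h\to\infty$, so $D(\phi_n)\to0$. Thus $H(\pi^{1/d}\nabla\Phi)=0$ almost everywhere, and the claim follows from (4.2) and (5.2). ∎

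### 5.3 The lower bound

**Proposition 5.5.** The masses $|J_n|(\mathbb R^d)$ are bounded. If $J_n\to J$ vaguely along a subsequence, then $J\in\mathcal A$ and $I_\theta(J)\le\liminf\mathcal C_n$ along that subsequence.

*Proof.* For $f\in C_c^\infty$, Taylor's formula gives

$$\int\nabla f\cdot dJ_n=\frac1h\int(f(y)-f(x))\,d\gamma^n+O(\delta\,\mathcal C_n)=\int fg_n\,d\mu^n+o(1).$$

So every limit satisfies $-\nabla\cdot J=g\mu$.

*The case $\theta>0$.* By Jensen's inequality, $\frac1n\sum_i|V^i|^2\le2\mathcal C_n$. Hence the masses are bounded, $J=u\mu$ with $u\in L^2(\mu)$, and $J_n(Q)\to J(Q)$ for every cube $Q$.

Let $a=\sum_Qp_Q\mathbf 1_Q$ be a finite sum over dyadic cubes of side $s$, with rational $p_Q$. Let $\phi_Q$ be a minimizer for $F^h_{p_Q}(Q,\mathcal X)$. On $\mathcal X\cap Q$, put $\chi(x)=\phi_Q(x)-p_Q\cdot x$ and $e=e_{\mathcal X\cap Q}\phi_Q$. At the remaining particles put $\chi=e=0$.

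Then $|\chi|\le s$, and $|\chi(y)-\chi(x)|\le2|x-y|$ unless $x$ and $y$ share one of the cubes. With $M=\max|a|+2$, the bound (4.1) gives, for all $x,y\in\mathcal X$,

$$\frac{a(x)\cdot(y-x)+\chi(y)-\chi(x)}h-\frac{|x-y|^2}{2h^2}\le e(x)+M^2\mathbf 1\{\operatorname{dist}(x,\textstyle\bigcup_Q\partial Q)\le2Mh\}.$$

Integrating against $\gamma^n$ yields

$$\int a\cdot dJ_n+\int\chi g_n\,d\mu^n-\mathcal C_n\le\sum_Qn^{-1}F^h_{p_Q}(Q,\mathcal X)+o(1).$$

The second integral is $O(s)$. We let $n\to\infty$ using (T3). We then subdivide the cubes, keeping $a$ fixed, so that $s\to0$. The result is

$$\int\big(a\cdot u-H_\theta(\pi,a)\big)\,d\mu\le\liminf\mathcal C_n.$$

Since $0\le H_\theta(\pi,a)\le\frac12|a|^2$, this extends by density to all $a\in L^2(\mu)$. Choose a measurable $a\in\partial_\xi L_\theta(\pi,u)$ on $\{|x|+|u(x)|\le k\}$, and $a=0$ elsewhere. Letting $k\to\infty$ gives the claim.

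*The case $\theta=0$.* View the off-diagonal part of $\gamma^n/h$ as a flow on $\mathcal X$. It has no directed cycle, since returning the mass of a cycle to the diagonal would lower the cost. It is therefore a sum of self-avoiding paths $P$ from sources to sinks, with weights $m_P\ge0$ such that

$$\sum_Pm_P=\int g_n^+\,d\mu^n\le C,\qquad\sum_Pm_P\operatorname{cost}P=\mathcal C_n.$$

By (T5), $|J_n|(\mathbb R^d)\le\sum_Pm_P\operatorname{len}P\le C$.

Let $a\in C_c^\infty$ satisfy $|a|\le\kappa\pi^{-1/d}$, and fix a rational $r>0$. For large $n$, a step from $x$ to $y$ of length above $r$ satisfies $a(x)\cdot(y-x)\le|x-y|^2/(2\varepsilon)$. After removing such steps from $P$, we cut the rest into at most $1+2\operatorname{len}P/r$ pieces of length at most $2r$.

Each piece $P'$ with a vertex in the support of $a$ lies in one of finitely many fixed rational balls $B$ of radius $3r$. Replace $a$ by its value at a maximum point of $\pi$ on $\overline B$. The sum over the piece then telescopes, and (T5) gives

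$$\sum_{P'}a(x_j)\cdot(x_{j+1}-x_j)\le\operatorname{cost}P'+Cr\operatorname{len}P'+o(1).$$

Summing over pieces and paths, we get $\int a\cdot dJ_n\le\mathcal C_n+Cr+o(1)$. Let $n\to\infty$ and then $r\to0$, and take the supremum over $a$. This gives $I_0(J)\le\liminf\mathcal C_n$. ∎

### 5.4 Duality and uniqueness

*Proof of Theorem 3.2.* Take $\Phi$ and $J$ from Propositions 5.4 and 5.5, along a common subsequence. Let $J'\in\mathcal A$ have $I_\theta(J')<\infty$. We claim that $\limsup\mathcal C_n\le I_\theta(J')$.

Suppose first that $J'=u\mu$. If $\theta>0$, then $\int H_\theta(\pi,\nabla\Phi)\,d\mu<\infty$, so $\nabla\Phi$ and $u$ lie in $L^2_{\rm loc}$ by (4.2) and (3.1). If $\theta=0$, then $\nabla\Phi$ is locally bounded. In both cases $|\nabla\Phi||u|\in L^1(\mu)$, by Young's inequality or by the gradient bound.

We may therefore test the divergence constraint with a truncation of $\Phi$ times a smooth cutoff. Removing first the cutoff and then the truncation gives

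$$\int\Phi g\,d\mu=\int\nabla\Phi\cdot u\,d\mu. \tag{5.6}$$

For $\theta>0$, Young's inequality now proves the claim.

For $\theta=0$ and general $J'$, note that $\Phi$ has a representative that is $1$-Lipschitz for the Fermat metric. Decomposing $J'$ by Proposition 2.2, we find

$$I_0(J')\ge\int\Big(\int_\zeta\kappa\pi^{-1/d}|dx|\Big)\Pi(d\zeta)\ge\int\big(\Phi(\zeta_{\rm end})-\Phi(\zeta_{\rm start})\big)\Pi(d\zeta)=\int\Phi g\,d\mu, \tag{5.7}$$

which proves the claim in this case too.

Altogether,

$$I_\theta(J)\le\liminf\mathcal C_n\le\limsup\mathcal C_n\le\inf_{\mathcal A}I_\theta.$$

So $J\in\mathcal M_\theta$ and $\mathcal C_n\to\min_{\mathcal A}I_\theta$. The minimum is finite, and it is positive because $g\not\equiv0$. Minimizers have bounded mass, and for $\theta>0$ their densities are bounded in $L^2(\mu)$. Compactness of $\mathcal M_\theta$ thus follows from weak lower semicontinuity. This proves (a) and (b).

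For a minimizer $u\mu$, the inequalities that follow (5.6) are equalities. Equality in Young's inequality, or in $\nabla\Phi\cdot u\le\kappa\pi^{-1/d}|u|$ when $\theta=0$, is (d).

It remains to prove (c). The definition of $v$ gives $\mathcal M_\infty=\{v\mu\}$. For $\theta=0$ we argue with transport rays, in the spirit of [8]. Call a curve *calibrated* if $\Phi$ increases along it at unit rate in Fermat arc length. If $J'\in\mathcal M_0$, equality holds in (5.7). So the divergence-free part of $J'$ vanishes, and $\Pi$-almost every curve is calibrated.

Calibrated curves are minimizing geodesics. Since $U\in C^2$, a geodesic is determined by its initial point and direction. If $\Phi$ is differentiable at $x$, a calibrated curve from $x$ must start in the direction of $\nabla\Phi(x)$. Hence there is a unique maximal calibrated curve $\zeta_x$ starting from $x$, possibly trivial.

For $a\in C_c$, put $A(x)=\int_{\zeta_x}a\cdot dx$. This is a Borel function. It is bounded, because the Fermat length that $\zeta_x$ spends in the support of $a$ is at most the oscillation of $\Phi$ there.

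By Rademacher's theorem, $\Phi$ is differentiable at both ends of $\Pi$-almost every $\zeta$. A concatenation of calibrated curves is calibrated, so $\int_\zeta a\cdot dx=A(\zeta_{\rm start})-A(\zeta_{\rm end})$. Therefore

$$\int a\cdot dJ'=-\int Ag\,d\mu,$$

and the right side does not depend on $J'$. ∎

## 6 Consistency at the level of particles

*Proof of Theorem 3.1(a).* For $a\in C_c$, Jensen's inequality and Theorem 3.2 with $\theta=\infty$ give

$$\frac1n\sum_i|V^i-a(X^i)|^2\le2\mathcal C_n-2\int a\cdot dJ_n+\int|a|^2d\mu^n\to\int|v-a|^2d\mu$$

in probability. By the law of large numbers, $\int|v-a|^2d\mu^n$ has the same limit. We conclude by letting $a\to v$ in $L^2(\mu)$. ∎

For the converse, we show that the flow bypasses any particle that sits in a large enough hole of the cloud.

*Proof of Theorem 3.1(b).* Choose a ball $B$ and $c_0>0$ with $|v|\ge2c_0$ on $B$. We measure lengths in units of $\varepsilon$. Since $h/\varepsilon$ is bounded, there is $M$ such that $|T^n(X^i)-X^i|\le M$ whenever $X^i\in B$ and $|V^i-v(X^i)|<c_0$.

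Let $K$ be a large constant, depending only on $M$. A ball $B(o,K+3)\subset B$ is a *trap* if the following two conditions hold.

- $B(o,K+1)$ contains exactly one particle, and it lies in $B(o,1)$.
- Every point of the sphere $\partial B(o,K+2)$ is at distance less than $1$ from a particle.

The ball $B$ contains $cn$ disjoint balls of this size, and each is a trap with probability at least $c$. Moving one particle changes the number of traps among them by at most two. By the bounded differences inequality, there are at least $cn$ disjoint traps with high probability. By (T1) we may also assume that $|g_n|\le C$ on $B$. It remains to show that, for large $n$, every trap contains a particle with error at least $c_0$.

Suppose that some trap does not. Take its central particle as the origin, and call its other particles *shell particles*. Every particle other than $0$ has norm at least $K$. For every unit vector $\omega$, there is a shell particle within distance $4$ of $K\omega$.

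Let $\psi$ be convex with $\operatorname{supp}\gamma^n\subset\partial\psi$, and let $f=\psi-\frac12|\cdot|^2$. If $z$ sends mass to $y$, or if $y=T^n(z)$, then $y\in\partial\psi(z)$. This means that

$$f(z')\ge f(z)+(y-z)\cdot(z'-z)-\tfrac12|z'-z|^2\qquad\text{for all }z'. \tag{6.1}$$

In particular, each shell particle $a$ satisfies

$$f(z')\ge f(a)-\tfrac12(|z'-a|+M)^2. \tag{6.2}$$

Since $d\ge2$, any two shell particles $a,b$ are joined by a chain of $O(K)$ shell particles with steps of length at most $3$. By (6.2),

$$|f(a)-f(b)|\le C_MK. \tag{6.3}$$

If $0$ sends no mass to other particles, its velocity is zero, a contradiction. So let $y\ne0$ be any particle to which it sends mass, and take a shell particle $a$ within distance $4$ of $Ky/|y|$. By (6.1) and (6.2),

$$|y|(K-4)-\tfrac12(K+4)^2\le f(a)-f(0)\le\tfrac12(K+4+M)^2.$$

Thus $|y|\le C_MK$ and $f(a)-f(0)\ge\frac12K^2-CK$.

Suppose that $0$ also receives mass from some $z\ne0$. Take a shell particle $b$ within distance $4$ of $Kz/|z|$. For $K\ge4+M$, (6.1) and (6.2) give

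$$f(0)\ge f(z)+\tfrac12|z|^2\ge f(b)+\tfrac12|z|^2-\tfrac12(|z|-K+4+M)^2\ge f(b).$$

Then $f(a)-f(b)\ge\frac12K^2-CK$, which contradicts (6.3) for large $K$.

So the central particle receives nothing from the others. It therefore sends away only the fraction $h|g_n|$ of its mass, over distances at most $C_MK\varepsilon$ in the original units. Its velocity is $O(\varepsilon)$, and its error exceeds $c_0$ for large $n$. This is again a contradiction. ∎

## A Deferred proofs

We prove Lemma 5.1. We use the following standard comparison. Let $A$ be bounded, and let $\rho'<\inf_A\pi$ and $\rho''>\sup_A\pi$. Then $\mathcal X\cap A$ can be coupled so that, with high probability, it lies between Poisson processes on $A$ of intensities $n\rho'$ and $n\rho''$. To see this, replace the sample size by a Poisson variable of mean $(1\pm\eta)n$, and then delete or add points independently.

*Proof of (T1).* Let $s=\beta(t+h)-\beta(t)$, so that $s/h\to\beta'(t)$. We have $1+hg_n=e^{-sU}/\int e^{-sU}d\mu^n$ and $|e^{-sU}-1+sU|\le s^2U^2$. The first two claims follow from the law of large numbers. The third follows from Markov's inequality and $\int_{B_n^c}w^2d\mu\le Ce^{-cR_n^2}$. ∎

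*Proof of (T2).* Cover the ball of radius $\log n$ by $m\le Cn^{1/3}\log^dn$ disjoint cubes of side $s=\varepsilon^{1/3}$. Treat the rest of space as one more cell. With high probability this cell contains no particle.

Let $\bar\mu$ give each cell the same mass as $\mu^n$, distributed within the cell proportionally to $\mu$. Proposition 2.1(a) gives $\mathbb E\mathcal W_2^2(\bar\mu,\mu)\le Cm/n$.

Now condition on the particle counts $N_Q$ of the cells. Within each cube we use $\mathcal W_2^2\le\sqrt d\,s\,\mathcal W_1$ and Proposition 2.1(b). When the outer cell is empty, the conditional mean of $\mathcal W_2^2(\mu^n,\bar\mu)$ is at most

$$Cs^2\log n\sum_Q\frac{N_Q^{1-1/d}}n\le Cs^2(m/n)^{1/d}\log n.$$

For $d\ge2$, both bounds are $O(\varepsilon^{4/3}\log^dn)=o(\delta^{5/4})$. ∎

*Proof of (T3).* Let $\omega$ be a Poisson process of intensity $(s/\delta)^d$, with $s>0$ fixed. Dilating by $s/\delta$ and applying Proposition 4.2, we get

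$$(\delta/s)^dF_p^\delta(Q,\omega)=(\delta/s)^ds^{-2}F^1_{sp,s}\big(\tfrac s\delta Q,\tfrac s\delta\omega\big)\to|Q|\,s^{-2}H(sp)\quad\text{in }L^1. \tag{A.1}$$

For $\tau<\infty$, the claim follows from (A.1), the Poisson comparison, the monotonicity of $F$ in the cloud, and the continuity of $H$.

For $\tau=\infty$, the upper bound follows from $F\le\frac12|p|^2\#(\mathcal X\cap Q)$. For the lower bound, let $\omega'$ be a Poisson process of intensity $n\rho$. It contains $\lfloor n\rho(\delta/s)^d\rfloor\to\infty$ disjoint copies of $\omega$. Superadditivity and (A.1) give

$$\liminf n^{-1}\mathbb EF_p^\delta(Q,\omega')\ge\rho|Q|\,s^{-2}H(sp).$$

By (4.2), the right side tends to $\frac12\rho|Q||p|^2$ as $s\to\infty$. So the non-negative variable $n^{-1}\big(\frac12|p|^2\#(\omega'\cap Q)-F_p^\delta(Q,\omega')\big)$ tends to zero in mean. The Poisson comparison finishes the proof. ∎

*Proof of (T4).* Let $\pi(x)\ge\delta^{3/2}$. Since $|\nabla U|\le\delta^{-o(1)}$ on $B_n$ and $r\delta\le\delta^{1/8}$, the density is at least $\pi(x)/2$ on the cubes (5.1). As $n\delta^d\ge c$, Chernoff's bound shows that a scale $r$ in the allowed range fails to be good with probability at most $2^d\exp(-cr^d\pi(x))$. For the largest allowed scale, this is at most $2^d\exp(-c\delta^{-1/4})$. Summing over scales gives, for large $n$,

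$$\mathbb E\,r_k(x)^2\le C\big(kw(x)+\pi(x)^{-1/d}\big)^2.$$

This proves the local bound. It also bounds the expected integral of $r_kw\pi$ over $\{\pi\ge\delta^{3/2}\}$, because $\int w\pi^{1-1/d}dx<\infty$ for $d\ge2$.

On the complementary set we have $\pi\le\delta^{5/4}\pi^{1/6}$. The integral there is thus at most $\delta^{1/4}\int(|x|+R_n)\,w\pi^{1/6}dx$, which tends to zero. ∎

*Proof of (T5).* Choose $A$ so large that $\|\pi\|_\infty\int e^{|z|-A|z|^2/2}dz\le\frac12$. Summing over self-avoiding paths according to their number of steps gives

$$\mathbb E\sum_P\exp\Big(\frac{\operatorname{len}P-A\operatorname{cost}P}\varepsilon\Big)\le n\sum_{j\ge1}2^{-j}=n.$$

By Markov's inequality, with high probability every such path satisfies $\operatorname{len}P\le A\operatorname{cost}P+2\varepsilon\log n$.

For the second claim, let $\rho>\sup_B\pi$, and embed $\mathcal X\cap B$ in a Poisson process of intensity $n\rho$. After dilation by $(n\rho)^{1/d}$, (2.2) gives $\operatorname{cost}P\ge\kappa\rho^{-1/d}|x-y|-o(1)$ in probability, uniformly over paths in $\mathcal X\cap B$. Letting $\rho\downarrow\sup_B\pi$ completes the proof. ∎
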